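\documentclass[a4paper,12pt]{amsart}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amsfonts,natbib}

\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\tr}{^\mathsf{T}}
\DeclareMathOperator{\vol}{vol}

\title{An elementary proof that halfspace depth does not determine a distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of Nagy's theorem that, in every dimension $d\geq 2$, two distinct probability distributions can have the same halfspace depth. The proof uses one reflection and one dilation, and its distributions have bounded support.
\end{abstract}

\maketitle

The halfspace depth of \citet{Tukey1975} assigns to a probability distribution $P$ on $\R^d$ and a point $x\in\R^d$ the number
\[
D(x;P)=\inf_{u\neq 0}P\left(\{y : u\tr y\leq u\tr x\}\right).
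\]
An open halfspace containing $x$ contains a closed one with $x$ on its boundary, and a closed halfspace is the intersection of a decreasing sequence of open ones. So, equivalently,
\begin{equation}\label{open}
D(x;P)=\inf\left\{P(H) : H \text{ is an open halfspace containing } x\right\}.
\end{equation}
For the role of this function in statistics and convex geometry, see the survey of \citet{NSW2019}.

It was long conjectured that $P$ can be recovered from its depth. Positive results are known for finitely supported distributions \citep{SR1999,Koshevoy2002} and for smooth depth contours \citep{KZ2010}. \citet{Nagy2021} disproved the conjecture with two multivariate $1/2$-stable laws. His proof obtains these laws from the theorems of L\'evy, Schoenberg and Bochner on positive definite functions, and computes their depths from the projection property of $\alpha$-symmetric distributions and a form of H\"older's inequality. A second example \citep[Section~2.2]{Nagy2020} compares a product of Cauchy laws, plus an atom, with Cauchy laws on the coordinate axes. As reproduced in \citet[Example~2]{LN2022b}, it concerns two measures of different total mass. Both examples rest on heavy tails and on an explicit formula for the depth.

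The proof below needs neither, and it quotes no earlier result. We put large atoms at the vertices of a simplex and uniform mass beyond one facet. Inside the simplex, the depth is then decided by hyperplanes through the opposite vertex. Such hyperplanes cannot detect mass being moved along rays from that vertex. The resulting distributions have bounded support; we know of no earlier example with this property.

\begin{theorem*}
Let $d\geq 2$. There are two distinct probability distributions $P$ and $Q$ on $\R^d$, both with bounded support, whose depths $D(x;P)$ and $D(x;Q)$ are equal at every $x\in\R^d$.
\end{theorem*}

\begin{proof}
Let $T$ be the closed simplex with vertices $0,e_1,\dots,e_d$, where the $e_j$ are the coordinate vectors. Write $s(y)=y_1+\dots+y_d$ and put
\[
S=2^{-1/d}\,T,\qquad B=\{y\in[-1,2]^d : s(y)\geq 1\},\qquad w=2\delta_0+\delta_{e_1}+\dots+\delta_{e_d},
\]
where $\delta_y$ is the unit mass at $y$. Let $U$ and $V$ be the uniform distributions on $B\cup S$ and on $B\cup(T\setminus S)$, and define
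\[
P=\frac{w+U}{d+3},\qquad Q=\frac{w+V}{d+3}.
\]
Clearly $P\neq Q$. Since $S$ has half the volume of $T$, the two measures agree outside $T$. They also give equal mass to every halfspace $G$ with $0$ on its boundary: such a $G$ is invariant under dilations, so $G\cap S=2^{-1/d}(G\cap T)$ has half the volume of $G\cap T$.

At $x=0$ both depths equal the mass $2/(d+3)$ of the atom there, because the halfspace $\{s\leq 0\}$ carries no other mass. Let $x\neq 0$. As $w$ takes integer values, while $U$ and $V$ take values in $[0,1]$, we may restrict the infimum in \eqref{open}, for both $P$ and $Q$, to those $H\ni x$ for which $w(H)$ is least.

If $x\notin T$, the least value is $0$. A halfspace that contains no vertex misses $T$, so $P(H)=Q(H)$ for all these $H$, and the depths agree.

If $x\in T\setminus\{0\}$, the least value is $1$: every $H\ni x$ contains a vertex, and for $x_j>0$ the halfspace $\{y_j>0\}$ contains $x$ and no vertex but $e_j$. So let $H=\{y : u\tr y>t\}$ contain $x$ and satisfy $w(H)=1$. Then $0\notin H$, that is, $t\geq 0$. Tilt $H$ to
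\[
G=\{y : u\tr y>t\,s(y)\}.
\]
This set contains the same vertices as $H$. It is an open halfspace with $0$ on its boundary, and it contains $x$ because $s(x)\leq 1$. We claim that
\begin{equation}\label{tilt}
P(G)\leq P(H)\quad\text{and}\quad Q(G)\leq Q(H).
\end{equation}
Since $d\geq 2$ and $H$ contains exactly one of $e_1,\dots,e_d$, some point $z$ on a segment joining two of them has $u\tr z=t$. As $s(z)=1$, it lies on the boundaries of both $H$ and $G$. The reflection $y\mapsto 2z-y$ therefore maps the wedge $G\setminus H$ onto the wedge $H\setminus G$, up to a set of volume zero. It also maps $T$ into $B$, because $y,z\in[0,1]^d$ and $s(2z-y)=2-s(y)\geq 1$ for $y\in T$. Hence
\[
\vol\bigl((G\setminus H)\cap T\bigr)\leq\vol\bigl((H\setminus G)\cap B\bigr).
\]
Moreover, $G\setminus H$ misses $B$, since $t\,s(y)\geq t$ on $B$. Under either $U$ or $V$, the tilt thus gains mass only in $T$ and loses at least as much in $B$. This proves \eqref{tilt}. Both depths at $x$ are consequently infima over the open halfspaces $G\ni x$ with $0$ on their boundary, and on these $P$ and $Q$ agree.
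\end{proof}

Two devices in this proof have precedents. Large atoms are added to a uniform distribution to control its depth in \citet[Example~3]{LN2022a}, for a different purpose. Comparing the two wedges swept out by a rotating hyperplane is classical in Dupin's theory of floating bodies; see \citet{NSW2019} for that theory.

Unlike Nagy's stable laws, our $P$ and $Q$ have atoms. If densities are wanted instead of bounded support, his computation can also be shortened, by combining it with the Cauchy laws of his second example. Let $C_1,\dots,C_d$ be independent standard Cauchy variables, and recall that $\sum_j a_jC_j$ has the law of $(\sum_j|a_j|)\,C_1$. Let $(R_1,\dots,R_d)$ be independent of them, with each $R_j$ uniform on $\{1,2\}$, and put $X=(R_1C_1,\dots,R_dC_d)\tr$. Given $x$, set $m=\max_j|x_j|$. The function $g(r)=\PP(rC_1\leq -m)$ is concave in $r>0$, since it equals $\arctan(r/m)/\pi$ if $m>0$ and $1/2$ if $m=0$. For $\sum_j|u_j|=1$ we have $u\tr x\geq -m$, and so
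\[
\PP(u\tr X\leq u\tr x)\geq\EE\, g\Bigl(\sum_j|u_j|R_j\Bigr)\geq\sum_j|u_j|\,\EE\, g(R_j)=\frac{g(1)+g(2)}{2},
\]
with equality when $u=\pm e_j$ and $u\tr x=-m$. The depth is therefore the same whether the $R_j$ are independent or all equal. The laws differ, because the events $\{X_1\leq -1\}$ and $\{X_2\leq -1\}$ are independent in the first case and positively correlated in the second. We do not know whether an example can have densities and bounded support at once.

\end{document}
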